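# Finding a stationary point no worse than the initial point in nonnegative matrix factorization is PLS-complete

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified multiplicative updates for nonnegative matrix factorization (NMF) stop, after finitely many iterations, at an approximate stationary point whose error does not exceed that of the initial point. In this paper, we determine how hard it is to meet this guarantee by any algorithm. When the data, the initial point and the tolerances are written in binary, the task is PLS-complete, for both the Euclidean distance and the I-divergence, and for every fixed inner dimension $r\ge2$. The same holds for NMF without a positive lower bound on the factors, with stationarity measured by approximate optimality in each factor. We also prove an unconditional lower bound. On some instances of bit length $L$, every method that updates one factor at a time without increasing the error needs $2^{L^c}$ steps, where $c>0$ is a constant. The hard instances use a prescribed initial point, exponentially small tolerances and entries of widely different sizes.

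**Keywords** Nonnegative matrix factorization · Multiplicative update · Stationary point · Finite termination · PLS-completeness

## 1 Introduction

Nonnegative matrix factorization (NMF) [9,10] seeks nonnegative matrices $W$ and $H$, with a small inner dimension $r$, whose product is close to a given nonnegative matrix $V$. The error is usually measured by the Euclidean distance or the I-divergence. Global minimization is NP-hard [17], and in the Euclidean case it is so already for $r=2$ [16]. Practical algorithms therefore pursue a more modest goal. They start from a given point and reduce the error until the first-order optimality conditions are nearly satisfied.

Takahashi and Hibi [15] proved that this goal is always reached by the updates of Lee and Seung [10], provided that the variables are kept above a positive constant as proposed by Gillis and Glineur [5]. Their algorithms never increase the error, and they satisfy an explicit stopping criterion after finitely many iterations.

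This result leaves open how hard the modest goal really is. Stationarity by itself is cheap, because a best rank-one approximation, split into $r$ equal terms, is a stationary point of NMF. The output of a descent method is useful because it is also no worse than the initial point. One might hope that a Newton, active-set or homotopy method could deliver both properties in time polynomial in the number of digits of the data and the tolerances.

We show that this would give a polynomial-time algorithm for every problem in PLS, the class of polynomial local search problems [8]. More precisely, the task solved in [15] is PLS-complete for both error measures and every fixed $r\ge2$. Finding a stationary point of a smooth function on a box, with no condition on its value, belongs to the smaller class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [2]. Thus the guarantee of [15] is strictly harder to meet, unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$. Our construction also gives an exponential lower bound, without any complexity assumption, for all methods that alternately improve the two factors.

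The main difficulty is that saddle points are acceptable answers, so a reduction must exclude them as well as unwanted local minima. We build a sublevel set that closely follows an exponentially large forest. Descending paths in this forest merge but never split, and stationary points occur only at its roots.

Section 2 recalls the optimization problems and the modified updates. Section 3 states the results and compares them with earlier work. Section 4 contains the main proofs, and Section 5 concludes the paper.

## 2 Nonnegative matrix factorization and modified multiplicative updates

Let $V\in\mathbb R_+^{n\times m}$ have no zero row or column, and let $W$ and $H$ be of sizes $n\times r$ and $r\times m$. Throughout, $f$ is one of
$$f_{\rm E}(W,H)=\|V-WH\|^2,\qquad f_{\rm D}(W,H)=\sum_{i,j}d\big(V_{ij},(WH)_{ij}\big),$$
where $d(v,x)=v\log(v/x)-v+x$. We write $\|\cdot\|$ for the Frobenius or Euclidean norm, $|\cdot|_1$ for the sum of the absolute values of the entries, and $\mathbf 1$ and $J$ for the all-ones vector and matrix. Both objective functions are convex in $W$ and in $H$ separately. The original and the modified problems are
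$$\text{minimize } f(W,H)\quad\text{subject to } W\ge0,\ H\ge0,\tag{1}$$
$$\text{minimize } f(W,H)\quad\text{subject to } W\ge\varepsilon,\ H\ge\varepsilon,\tag{2}$$
where $\varepsilon>0$ and the inequalities are entrywise.

The modified updates of $H$ for $f_{\rm E}$ and $f_{\rm D}$ are, respectively,
$$H\leftarrow\max\Big(H\circ\frac{W^TV}{W^TWH},\varepsilon\Big),\qquad H\leftarrow\max\Big(H\circ\frac{W^T(V/WH)}{W^TJ},\varepsilon\Big),\tag{3}$$
with entrywise products and quotients. The matrix $W$ is then updated by the transposed rule. The iteration stops when every entry $x$ of $W$ and $H$ satisfies
$$\frac{\partial f}{\partial x}\ge-\delta_1,\qquad\text{and}\qquad x-\varepsilon\le\delta_2\ \text{ if }\ \frac{\partial f}{\partial x}>\delta_1.\tag{4}$$
The updates do not increase $f$, and (4) is eventually satisfied for all $\delta_1,\delta_2>0$ [15, Lemmas 5 and 12, Theorems 2 and 4].

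For (1) we use a measure of stationarity that is invariant under rescaling of the factors. A pair $(W,H)\ge0$ is *$\xi$-partially optimal* if
$$f(W,H)\le f(W',H)+\xi\quad\text{and}\quad f(W,H)\le f(W,H')+\xi\qquad\text{for all }W',H'\ge0.\tag{5}$$
When $\xi=0$ and $f$ is finite, this is equivalent to the Karush–Kuhn–Tucker (KKT) conditions.

We will need three elementary properties of $d$:
$$d(v,x)\ge(\sqrt v-\sqrt x)^2,\qquad d(v,x+y)\le d(v,x)+y\ \ (y\ge0),\qquad d(v,x)=\frac{(v-x)^2}{2\zeta}.\tag{6}$$
In the last one, $v,x>0$ and $\zeta$ is some number between $v$ and $x$.

## 3 Stationary point problems and their complexity

All inputs and outputs below are rational and written in binary.

**Problem 1** Given $V$, positive numbers $\varepsilon,\delta_1,\delta_2$ and a feasible point $(W^0,H^0)$ of (2), find a feasible point that satisfies (4) and $f(W,H)\le f(W^0,H^0)$.

**Problem 2** Given $V$, $\xi\in(0,1]$ and $(W^0,H^0)\ge0$ with $f(W^0,H^0)<\infty$, find a $\xi$-partially optimal point with $f(W,H)\le f(W^0,H^0)+\xi$.

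Problem 1 is the task solved by Algorithms 1 and 2 of [15]. Problem 2 is its counterpart for (1).

### 3.1 PLS-completeness

A problem in PLS asks for a local optimum among candidates of polynomial length. Polynomial-time procedures recognize candidates, produce an initial one, evaluate an integer cost, and return a better neighbor if there is one. We call a search problem *PLS-complete* if it reduces to a problem in PLS and every problem in PLS reduces to it. A reduction maps instances forward and solutions backward in polynomial time.

**Theorem 1** *For $f=f_{\rm E}$ and for $f=f_{\rm D}$, Problems 1 and 2 are PLS-complete. They remain so for every fixed $r\ge2$ and symmetric $V$.*

The proof is deferred to Section 4. The next theorem shows that, for Problem 2, both the assumption $r\ge2$ and the comparison with the initial point are needed.

**Theorem 2** *Problem 2 is solvable in polynomial time if $r=1$, or if the condition $f(W,H)\le f(W^0,H^0)+\xi$ is dropped.*

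*Proof* A nonnegative rank-one matrix $wh^T$ whose error is within $\xi$ of the rank-one optimum can be computed in polynomial time. For $f_{\rm E}$ we use the absolute values of approximate leading singular vectors. For $f_{\rm D}$ the optimum is $V\mathbf 1\mathbf 1^TV/|V|_1$. This settles $r=1$.

For general $r$, let every column of $W$ be $w/r$ and every row of $H$ be $h^T$. All products $W'H$ and $WH'$ then have rank at most one, so (5) holds. □

### 3.2 A lower bound for descent methods

A *descent route* for Problem 1 is a polygonal path from $(W^0,H^0)$ to a solution, all of whose points are feasible and satisfy $f\le f(W^0,H^0)$. For Problem 2 we allow $f\le f(W^0,H^0)+\xi$. The function $f$ need not be monotone along the route.

**Theorem 3** *Fix $r\ge2$ and $f\in\{f_{\rm E},f_{\rm D}\}$. There is a constant $c>0$ such that each of Problems 1 and 2 has infinitely many instances in which every descent route has at least $2^{L^c}$ segments. Here $L$ is the bit length of the instance.*

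This theorem is also proved in Section 4.

**Theorem 4** *Consider any method in which each step changes only one of the two factors, preserves feasibility and does not increase $f$. On the instances of Theorem 3, it needs at least $2^{L^c}$ steps to get from $(W^0,H^0)$ to a solution.*

*Proof* Since $f$ is convex in each factor, the segments joining consecutive iterates form a descent route. □

Theorem 4 applies to the updates (3). It also applies to block coordinate descent, to monotone alternating projected gradient methods, and to exact alternating minimization, whatever work is spent inside a step.

### 3.3 Related works

Convergence analyses of multiplicative updates and their variants include [6,11,15,18]. They concern particular algorithms. The hardness results of Vavasis [17] and Vandaele [16] concern global minimizers, and do not bound the cost of finding stationary points.

Fearnley *et al.* proved that finding a KKT point is CLS-complete for smooth functions [2] and for box-constrained quadratic programs [3]. Ghosh and Hollender [4] extended this to quadratic programs on a simplex. These problems place no condition on the objective value. Hollender and Zampetakis [7] proved PLS-completeness of finding stationary points on an unbounded domain, for general functions described by programs. In Theorem 1 the function is the explicit NMF objective, and the role of the unbounded domain is played by the comparison with the initial point.

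Our proof borrows three ideas. The penalty on conflicting pairs in Section 4.2 goes back to Motzkin and Straus [13]. The transfer of exponentially long improving sequences follows the tight reductions of Schäffer and Yannakakis [14]. Section 4.3 fixes a background term by very large rows and columns, and then takes a Schur complement that approximates a matrix with a dominant diagonal. Vandaele [16] used this device for the Euclidean distance to compare optimal values. Here it must also preserve stationarity, and the I-divergence needs an additional mechanism to control signs.

## 4 Proofs of Theorems 1 and 3

We first show that Problem 2 reduces to Problem 1, and that Problem 1 reduces to a problem in PLS. We then reduce local max-cut to Problem 2 by way of a quadratic form on a simplex. We abbreviate $f(W^0,H^0)$ as $f_0$.

### 4.1 Membership in PLS

Let $\Gamma$ be an integer of polynomial bit length that bounds $nmr$, $f_0+1$ and the entries of $V,W^0,H^0$. If $f(W,H)\le\Gamma$, then every entry of $WH$ is at most $4\Gamma$; for $f_{\rm D}$ this follows from (6). If in addition $H\ge\varepsilon$, then $W\le4\Gamma/\varepsilon$. The same holds with $W$ and $H$ exchanged.

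**Lemma 1** *Problem 1 reduces to a problem in PLS.*

*Proof* Let $D$ be a number of polynomial bit length that bounds the second derivatives of $f$ when all variables lie in $[\varepsilon,4\Gamma/\varepsilon+1]$. Put $h=\min(1,\delta_2,\delta_1/D)$ and $\sigma=h\delta_1/16$.

Suppose that (4) fails for an entry $x$ at a feasible point with $f\le f_0$. Moving $x$ by $h$ against its derivative preserves feasibility and decreases $f$ by at least $h\delta_1-Dh^2/2\ge8\sigma$.

Let $\tilde f$ be a polynomial-time approximation of $f$ with values in $\sigma\mathbb Z$ and error at most $\sigma$. As candidates we take $(W^0,H^0)$ and all feasible points with the following properties: they differ from it by multiples of $h$, their entries are at most $4\Gamma/\varepsilon$, and $\tilde f\le\tilde f(W^0,H^0)-2\sigma$. Every candidate satisfies $f\le f_0$. If it violates (4), the move above gives a candidate with smaller $\tilde f$. Hence every local optimum solves Problem 1. □

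**Lemma 2** *Given an instance of Problem 2, put $\varepsilon=\xi/(40\Gamma^4)$ and $\delta_1=\delta_2=\varepsilon^2$. Then $f\le f_0+\xi$ on the segment from $(W^0,H^0)$ to $(W^0+\varepsilon J,H^0+\varepsilon J)$. Every solution of Problem 1 with the latter initial point solves the given instance.*

*Proof* On this segment, each entry of the product increases by at most $3r\Gamma\varepsilon$. Hence $f$ increases by at most $15\Gamma^4\varepsilon\le\xi$, by direct expansion for $f_{\rm E}$ and by (6) for $f_{\rm D}$.

Let $(W,H)$ solve Problem 1, so that $f(W,H)\le f_0+\xi\le\Gamma$. For each $a$, the chain rule shows that the two sums in
$$s_a=\sum_iW_{ia}\frac{\partial f}{\partial W_{ia}}=\sum_jH_{aj}\frac{\partial f}{\partial H_{aj}}$$
are equal. Since $\max_iW_{ia}\cdot\max_jH_{aj}\le4\Gamma$, one of these maxima is at most $2\sqrt\Gamma$. By symmetry, suppose it is the second. Then $\partial f/\partial W_{ia}\le16\Gamma^3$ for every $i$.

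If this derivative exceeds $\delta_1$, then $W_{ia}\le2\varepsilon$ by (4). Otherwise $W_{ia}\,\partial f/\partial W_{ia}\le4\Gamma\varepsilon$. Each term of the first sum is therefore at most $32\Gamma^3\varepsilon$, and $\sum_as_a\le32\Gamma^4\varepsilon$.

Any $W'\ge0$ with $f(W',H)\le f(W,H)$ satisfies $W'\le4\Gamma/\varepsilon$. Convexity and (4) now give
$$f(W',H)-f(W,H)\ge\langle\nabla_Wf,W'\rangle-\sum_as_a\ge-4\Gamma^2\varepsilon-32\Gamma^4\varepsilon\ge-\xi.$$
The argument for $H'$ is the same. □

### 4.2 From local max-cut to a quadratic form

Consider a graph on the vertices $1,\dots,\nu$ with positive integer edge weights. A cut is a vector $x\in\{0,1\}^\nu$. A vertex $\ell$ is *unstable* if the cut $x^\ell$, obtained by flipping $x_\ell$, has larger weight than $x$. Local max-cut asks for a cut without unstable vertices. We use two published results.

- **(A)** Local max-cut is PLS-complete on graphs of maximum degree five [1].
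- **(B)** There are a constant $c'>0$ and infinitely many graphs of maximum degree four, each with an initial cut, with the following property. Every sequence of improving flips from that cut to a local optimum has length at least $2^{(L')^{c'}}$, where $L'$ is the bit length of the instance [12].

Fix a graph of maximum degree at most five and a cut $x^0$. A *view* at a vertex $i$ is a 0/1 assignment to $i$ and its neighbors. It determines whether $i$ is unstable. The *phases* are $0$ and, for each vertex $\ell$, the symbols $\ell^-$ and $\ell^+$.

A *label* is a triple $(\varphi,i,y)$ consisting of a phase, a vertex and a view at that vertex. In the phases $\ell^\pm$ we admit only those views in which $i$ is stable if $i<\ell$, and unstable if $i=\ell$. The number $N$ of labels is polynomial in $\nu$, and $N\ge\nu$.

The following pairs of labels are called *linked*:
$$(0,i,y)\text{ and }(\ell^-,i,y),\qquad(\ell^-,i,y)\text{ and }(\ell^+,i,y),\qquad(\ell^+,i,y)\text{ and }(0,i,y^\ell).$$
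Here $y^\ell=y$ if $y$ does not involve $\ell$. Two distinct labels *conflict* if they have the same vertex and are not linked, or if they have the same phase and their views disagree on some vertex.

A *configuration* consists of one label for each vertex, all with the same phase. It is a *state* if no two of its labels conflict, that is, if its views come from a single cut $x$. We then denote it by $(\varphi,x)$. The states $(\ell^\pm,x)$ exist exactly when $\ell$ is the first unstable vertex of $x$. In that case we define successors by
$$(0,x)\to(\ell^-,x)\to(\ell^+,x)\to(0,x^\ell).$$
Each state has at most one successor. A state is *terminal* if it has none, which means that it is $(0,x)$ with $x$ locally optimal. Two states are *adjacent* if one is the successor of the other.

**Lemma 3** *Let $\omega$ be a state and $\omega'$ a configuration. No label of $\omega'$ conflicts with a label of $\omega$ if and only if $\omega'=\omega$ or $\omega'$ is a state adjacent to $\omega$.*

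*Proof* The "if" part is immediate. Conversely, suppose that there is no conflict. If the phases agree, the labels agree at every vertex. Otherwise the labels are linked at every vertex, and the two phases determine the type of link. If $\omega$ comes from the cut $x$, the views of $\omega'$ therefore all come from $x$ or all come from $x^\ell$, according to that type. Thus $\omega'$ is a state adjacent to $\omega$. □

For a label $\alpha=(\varphi,i,y)$, let $\psi_\alpha$ be twice the weight of the edges at $i$ that are uncut in $y$. If $i=1$, add $2$, $1$ or $0$ according as $\varphi$ is $0$, $\ell^-$ or $\ell^+$. Put $\Psi(\omega)=\sum_{\alpha\in\omega}\psi_\alpha$. For a state, $\Psi$ equals four times the uncut weight plus $2$, $1$ or $0$. It therefore drops by at least one from a state to its successor.

Choose
$$\theta=\frac1{8N^5},\qquad\eta=\frac{\theta}{8\max_\alpha\psi_\alpha},\qquad\kappa=\frac{\eta}{10N^2},\qquad\tau=\frac{\kappa^2}{N^2}.$$
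For $z\in\mathbb R^N$, let $m_{\varphi i}(z)$ be the sum of $z_\alpha$ over the labels with phase $\varphi$ and vertex $i$. Define the symmetric matrix $P$ by
$$q(z)=z^TPz=\frac1{\kappa^2}\sum_{\varphi,i}\big(m_{\varphi i}(z)-m_{\varphi1}(z)\big)^2+\sum_{\alpha,\alpha'\text{ conflict}}z_\alpha z_{\alpha'}+2\eta\,(\psi^Tz)(\mathbf 1^Tz),\tag{7}$$
where the middle sum runs over ordered pairs. All three terms are nonnegative on the simplex $\Delta=\{z\ge0:\mathbf 1^Tz=1\}$.

Let $z^0\in\Delta$ be uniform on the labels of the state $(0,x^0)$. Then $q(z^0)\le\theta/4$. We call a configuration *dominant* at $z$ if $z_\alpha\ge1/(2N^2)$ for all its labels.

**Lemma 4** *Let $z\in\Delta$ and $q(z)\le\theta$.*

*(a) A dominant configuration exists and can be found in polynomial time. All dominant configurations are states, and any two of them are equal or adjacent.*

*(b) Every dominant state is terminal if, in addition,*
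$$(Pz)_\alpha\ge q(z)-\tau\q\quad\text{for all }\alpha.\tag{8}$$

*Proof* (a) By (7), $|m_{\varphi i}-m_{\varphi i'}|\le2\kappa$ for all $\varphi,i,i'$. Hence a label with $z_\alpha\ge4\kappa$ extends to a configuration all of whose labels have mass at least $z_\alpha/(2N)$: at each other vertex, choose the heaviest label of the same phase. Starting from a label of mass at least $1/N$, we obtain a dominant configuration.

Two conflicting labels of mass at least $1/(2N^2)$ would give $q(z)>\theta$. The remaining assertions follow from this and Lemma 3.

(b) Put $e_\alpha=(Pz)_\alpha-q(z)$. We have $e_\alpha\ge-\tau$ and $\sum_\alpha z_\alpha e_\alpha=0$, so $z_\alpha e_\alpha\le\tau$ for every $\alpha$.

For a configuration $\omega$, let $\pi(\omega)=\sum_{\alpha\in\omega}e_\alpha$. The first term of (7) is constant in the direction of the indicator vector of $\omega$. Therefore
$$\pi(\omega)=B(\omega)+\eta\Psi(\omega)-\lambda,\qquad B(\omega)=\sum_{\alpha\in\omega}\ \sum_{\alpha'\text{ conflicts with }\alpha}z_{\alpha'},\tag{9}$$
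where $\lambda=\nu(q(z)-\eta\psi^Tz)\le N\theta$ does not depend on $\omega$.

Call a configuration *active* if all its labels have mass at least $2\kappa/N$. Then $\pi\ge-\kappa$ for every configuration, and $\pi\le\kappa$ for every active one. By the proof of (a), every label of mass at least $4\kappa$ belongs to an active configuration.

Let $\omega$ be dominant, and hence active. A configuration $\omega'$ that conflicts with $\omega$ has $\pi(\omega')\ge1/(2N^2)-N\theta>\kappa$, so it is not active. All labels that conflict with $\omega$ thus have mass less than $4\kappa$, and $B(\omega)\le4N^2\kappa$. Now $|\pi(\omega)|\le\kappa$ and (9) give
$$\eta\Psi(\omega)-\kappa\le\lambda\le\eta\Psi(\omega)+5N^2\kappa.$$
A predecessor $\omega'$ of $\omega$ consequently has $\pi(\omega')\ge\eta-5N^2\kappa>\kappa$, so it is not active either.

Suppose that $\omega$ has a successor $\omega^+$. By Lemma 3, only $\omega$ and $\omega^+$ can be active. No label of either conflicts with $\omega^+$, so $B(\omega^+)\le4N^2\kappa$. Hence
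$$\pi(\omega^+)\le4N^2\kappa-\eta+\kappa<-\kappa,$$
which is a contradiction. □

### 4.3 From the quadratic form to NMF

Fix $r\ge2$ and number the labels $1,\dots,N$. Put
$$\Lambda=1+\max_{i,j}|P_{ij}|,\qquad\gamma=\frac1{200N^2},\qquad R=\gamma\Big(\frac32J+\frac P{2\Lambda}\Big),\qquad u^0=\frac{z^0}{(z^0)^TRz^0}.$$
The entries of $R$ lie in $[\gamma,2\gamma]$, and its spectral norm is at most $1/100$.

In this subsection, $O(x)$ denotes a quantity whose entries are bounded in absolute value by $N^a|x|$, where $a$ depends only on $r$. We set
$$t=(\tau/\Lambda)^2N^{-a'},$$
where the constant $a'$ is large compared with the finitely many exponents $a$ that occur. In particular, $\Lambda\cdot O(\sqrt t)\le\tau$. All numbers constructed below have polynomial bit length.

For $u,v\in\mathbb R_+^N$, define
$$g(u,v)=\|u-v\|^2+2u^TRv-2|u|_1-2|v|_1,\qquad\Pi(v)=\max\big((I-R)v+\mathbf 1,\,0\big).$$
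The function $g$ is symmetric in its arguments, and $\Pi(v)$ minimizes $g(\cdot,v)$ on $\mathbb R_+^N$.

**Lemma 5** *Let $u,v\ge0$ be $O(1)$ and satisfy*
$$g(u,v)\le g(u^0,u^0)+O(t).\tag{10}$$
*Then $u\ne0$, and $z=u/|u|_1$ satisfies $q(z)\le\theta$. Moreover, $z$ satisfies (8) if*
$$g(u,v)\le g(\Pi(v),v)+O(t),\qquad g(u,v)\le g(u,\Pi(u))+O(t).\tag{11}$$

*Proof* Let $G(u)=u^TRu-2|u|_1$. Then
$$g(u,v)=G(u)+G(v)+(u-v)^T(I-R)(u-v).$$
For $z\in\Delta$, put $e(z)=q(z)/(3\Lambda)\ge0$. The minimum of $G$ on the ray through $z$ is $-2/(3\gamma(1+e(z)))$, and for $z^0$ it is attained at $u^0$. In particular, $G(v)\ge-2/(3\gamma)$. With $e_0=e(z^0)$, inequality (10) yields
$$G(u)\le-\frac2{3\gamma}\cdot\frac{1-e_0}{1+e_0}+O(t).$$
Hence $|u|_1\ge1/(4\gamma)$ and $e(z)\le3e_0+O(t)$. It follows that $q(z)\le3\theta/4+\tau\le\theta$.

Now assume (11). By strong convexity, $u-\Pi(v)$ and $v-\Pi(u)$ are $O(\sqrt t)$. Since the positive part is monotone in each coordinate,
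$$(\Pi(v)-\Pi(u))^T(I-R)(v-u)\ge0.$$
Thus $(u-v)^T(I-R)(u-v)\le O(\sqrt t)\|u-v\|$, and so $u-v=O(\sqrt t)$. Consequently,
$$\min(u,\,Ru-\mathbf 1)=u-\Pi(u)=O(\sqrt t).$$
This gives $Ru\ge\mathbf 1-O(\sqrt t)$ and $u^TRu=|u|_1+O(\sqrt t)$. After normalization, $(Rz)_i\ge z^TRz-O(\sqrt t)$ for every $i$. Multiplication by $2\Lambda/\gamma$ proves (8). □

The function $g$ arises from rank-one approximation. On the index set $\mathcal I=\{0,1,\dots,N\}$, let
$$C=\begin{pmatrix}1&t\mathbf 1^T\\t\mathbf 1&I-R\end{pmatrix},\qquad S(s,u,v)=\begin{pmatrix}s&tv^T\\tu&t^2uv^T/s\end{pmatrix},\qquad K=\|C\|^2-1.$$

**Lemma 6** *Let $s>0$, $u,v\ge0$ and $S=S(s,u,v)$.*

*(a) If $u,v=O(1)$ and $s=1+O(t)$, then*
$$\|C-S\|^2=K+t^2g(u,v)+(s-1)^2+O(t^3).$$

*(b) If $\|C-S\|^2\le K+O(t^2)$, then $u,v=O(1)$ and $s=1+O(t)$.*

*Proof* Put $D=\|u-v\|^2+2u^TRv/s$. Expansion gives
$$\|C-S\|^2=K+t^2\big(D-2|u|_1-2|v|_1\big)+\Big(s-1+\frac{t^2u^Tv}s\Big)^2+\frac{t^4\big(\|u\|^2\|v\|^2-(u^Tv)^2\big)}{s^2}.\tag{12}$$
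This proves (a).

In (b), the entry $(0,0)$ shows that $s=O(1)$. Since $u^TRv\ge\gamma|u|_1|v|_1$, we obtain
$$(|u|_1+|v|_1)^2\le N\|u-v\|^2+4|u|_1|v|_1\le O(1)\,D.$$
The last two terms of (12) are nonnegative, so $D\le2|u|_1+2|v|_1+O(1)$. Therefore $u$, $v$ and $D$ are $O(1)$, and so is $u^Tv/s\le D/(2\gamma)$. The squared term in (12) is then $O(t^2)$, which gives $s=1+O(t)$. □

We now define the data matrix. Let $p=r-1$, and let $\mathcal A$ be a set of $p$ new indices, called anchors. Rows and columns are indexed by $\mathcal A\cup\mathcal I$ for $f_{\rm E}$, and by $\mathcal A\cup\mathcal I\cup\{*\}$ for $f_{\rm D}$. The parameters are as follows, where $1\le i\le N$.

| | $M$ | $c_0$ | $c_i$ | $b_0$ | $b_i$ | $b_*$ | $\chi$ |
|---|---|---|---|---|---|---|---|
| $f_{\rm E}$ | $t^{-3}$ | $1$ | $1$ | $0$ | $1/(10N)$ | – | $1$ |
| $f_{\rm D}$ | $t^{-110}$ | $t^{-5}$ | $t^{-2}$ | $c_0^2$ | $c_i^2$ | $0$ | $1/2$ |

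The anchor block of $V$ is $pM^2$ times the identity, and
$$V_{ki}=V_{ik}=Mb_i\quad(k\in\mathcal A,\ i\notin\mathcal A),\qquad V_{ij}=b_ib_j+c_ic_jC_{ij}\quad(i,j\in\mathcal I).$$
For $f_{\rm D}$ we put $V_{0*}=V_{*0}=4(N+1)$, and the other entries of row and column $*$ are zero. The matrix $V$ is symmetric and nonnegative; for $f_{\rm E}$ this uses $b_ib_j=2\gamma$ when $i,j\ge1$.

For each $k\in\mathcal A$, let one column of $W^0$ equal $pM$ at $k$, zero at the other anchors, and $b_i$ at $i\notin\mathcal A$. The corresponding row of $H^0$ is its transpose divided by $p$. The last column of $W^0$ is zero on $\mathcal A$, equals $c_0$ at $0$ and $tc_iu_i^0$ at $1\le i\le N$, and equals $4(N+1)/c_0$ at $*$ when that index is present. The last row of $H^0$ is its transpose. Finally, we set $\xi=t^3$.

For a product $X=WH$, define
$$E_{ij}=\frac{X_{ij}-b_ib_j}{c_ic_j}\quad(i,j\in\mathcal I),\qquad s=E_{00},\qquad u_i=\frac{\max(E_{i0},0)}t,\qquad v_j=\frac{\max(E_{0j},0)}t.\tag{13}$$
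Let $\rho\ge0$ be the contribution to $f$ of the entries outside $\mathcal I\times\mathcal I$. Whenever $E=O(1)$,
$$f(W,H)=\rho+\chi\|C-E\|^2+O(t^4).\tag{14}$$
For $f_{\rm E}$ there is no error term. For $f_{\rm D}$, this follows from the last formula of (6), since $V_{ij}$ and $X_{ij}$ are both $c_i^2c_j^2(1+O(t^4))$.

At the initial point, $E=S(1,u^0,u^0)$ and $\rho=O(t^4)$. Hence
$$f_0=\chi\big(K+t^2g(u^0,u^0)\big)+O(t^3).\tag{15}$$

**Lemma 7** *If $(W,H)\ge0$ and $f(W,H)\le f_0+\xi$, then $E=O(1)$, $s>0$ and $E=S(s,u,v)+O(t^3)$.*

*Proof* In both cases the anchor block of $X$ will be seen to be invertible. Let $Z$ be its Schur complement in $X$. Since $\operatorname{rank}X\le p+1$, we have $\operatorname{rank}Z\le1$.

*Euclidean distance.* Here $X=V+O(1)$. Thus $E=O(1)$, the anchor block is $pM^2(I+O(M^{-2}))$, and
$$X_{i\mathcal A}X_{\mathcal A\mathcal A}^{-1}X_{\mathcal Aj}=b_ib_j+O(1/M).$$
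It follows that $E=Z+O(t^3)$. By (14) and (15), $\|C-Z\|^2\le\|C\|^2-1+O(t^2)$.

Let $\sigma=\|Z\|$, and let $Z'$ be the block of $Z$ with indices $1,\dots,N$. Expanding the last inequality gives
$$(\sigma-1)^2+2(\sigma-\operatorname{tr}Z)+2\langle R,Z'\rangle\le O(t).$$
Since $X\ge0$, the entries of $Z'$ are at least $-3\gamma$. The entries of $R$ lie in $[\gamma,2\gamma]$, so $\langle R,Z'\rangle\ge\gamma(|Z'|_1-9\gamma N^2)$. Therefore
$$(\sigma-1)^2+2(\sigma-\operatorname{tr}Z)+2\gamma|Z'|_1\le\gamma/10.$$
Each term on the left is nonnegative because $\operatorname{rank}Z\le1$. We conclude that
$$Z_{00}\ge\operatorname{tr}Z-|Z'|_1\ge1-\sqrt{\gamma/10}-\gamma/20-1/20>3/4.$$
Also, $E_{i0}=X_{i0}\ge0$ and $E_{0j}\ge0$. The claim now follows from $Z_{ij}=Z_{i0}Z_{0j}/Z_{00}$.

*I-divergence.* We have $f_0+\xi\le N+1$, so (6) gives $|\sqrt{X_{ij}}-\sqrt{V_{ij}}|\le\sqrt{N+1}$ for every entry. Thus $E=O(1)$, the entries of row and column $*$ are $O(1)$, and $X_{0*},X_{*0}\ge N+1$.

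The anchor block is $pM^2(I+O(1/M))$. For $k\in\mathcal A$ and $i\notin\mathcal A$, both $X_{ik}/M$ and $X_{ki}/M$ equal $b_i+O(c_0M^{-1/2})$. Since $c_0^3M^{-1/2}=t^{40}$,
$$X_{ij}=b_ib_j+Z_{ij}+O(t^{40})\qquad(i,j\notin\mathcal A).\tag{16}$$
In particular, $Z_{ij}=O(c_ic_j)$ on $\mathcal I\times\mathcal I$, and $Z_{0*},Z_{*0}\ge1$.

From $Z_{**}Z_{00}=Z_{0*}Z_{*0}\ge1$ we get $1/|Z_{**}|=O(t^{-10})$. But $Z_{**}\ge-O(t^{40})$ by (16), so $Z_{**}>0$. Hence $Z_{00}>0$ and $1/Z_{00}\le Z_{**}=O(1)$. Next,
$$Z_{i0}=Z_{00}Z_{i*}/Z_{0*}\ge-O(t^{30}),$$
and likewise for $Z_{0j}$. Thus $s>0$, and
$$c_0^2s=Z_{00}+O(t^{40}),\qquad c_ic_0tu_i=Z_{i0}+O(t^{30}),\qquad c_0c_jtv_j=Z_{0j}+O(t^{30}).\tag{17}$$
For $i,j\ge1$, these estimates and $Z_{ij}=Z_{i0}Z_{0j}/Z_{00}$ give $Z_{ij}=c_ic_jt^2u_iv_j/s+O(t^{23})$. This proves the claim. □

**Lemma 8** *If $(W,H)\ge0$ and $f(W,H)\le f_0+\xi$, then the vectors $u,v$ in (13) are $O(1)$ and satisfy (10). If $(W,H)$ is also $\xi$-partially optimal, they satisfy (11).*

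*Proof* By (14), (15) and Lemma 7, the hypothesis of Lemma 6(b) holds. Hence $u,v=O(1)$, $s=1+O(t)$, and
$$f(W,H)=\rho+\chi\big(K+t^2g(u,v)+(s-1)^2\big)+O(t^3).\tag{18}$$
Comparison with (15) proves (10) and shows that $\rho=O(t^2)$.

Let $u'=\Pi(v)=O(1)$. We construct $X'$ by replacing each of the rows $1\le i\le N$ of $X$ by a nonnegative combination of rows of $X$. Then $X'=W'H$ for some $W'\ge0$. Let $E'$ and $\rho'$ be the quantities associated with $X'$, and write $S=S(s,u,v)$. We will arrange that
$$E'_{ij}=tu_i'S_{0j}+O(t^3)\quad(1\le i\le N,\ j\in\mathcal I),\qquad\rho'\le\rho+O(t^3).\tag{19}$$

For $f_{\rm E}$, take
$$X'_{i\cdot}=\frac{b_i}{pM}\sum_{k\in\mathcal A}X_{k\cdot}+tu_i'X_{0\cdot}.$$
Up to $O(1/M)$, the first term equals $b_ib_j$ in column $j\in\mathcal I$ and $Mb_i$ in the anchor columns. In column $j\in\mathcal I$, the second term equals $tu_i'E_{0j}$. In an anchor column $k$ it is $O(t^2)$, because $X_{0k}^2\le\rho$. This proves (19).

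For $f_{\rm D}$, take
$$X'_{i\cdot}=\frac{b_i}{pM}\sum_{k\in\mathcal A}X_{k\cdot}+\mu_iX_{*\cdot},\qquad\mu_i=\frac{tu_i'c_ic_0s}{Z_{*0}}=O(t^{-6}).$$
There are three kinds of columns.

- In column $j\in\mathcal I$, the first term is $b_ib_j+O(t^{40})$. By (16), (17) and $Z_{*j}=Z_{*0}Z_{0j}/Z_{00}$, the second term is $c_ic_jtu_i'S_{0j}+O(t^3)$.
- In an anchor column, the new entry is $Mb_i+O(t^{-6})$. By (6), it contributes $O(t^{-12}/M)$ to the objective.
- In column $*$, we use $Z_{**}=Z_{0*}Z_{*0}/Z_{00}=O(t^{10})$. The new entry, which equals its contribution to the objective, is $O(t^4)$.

Thus (19) holds again.

In both cases, (19) says that $E'=S(s,su',v)+O(t^3)$. By (14) and Lemma 6(a),
$$f(W',H)\le\rho+\chi\big(K+t^2g(u',v)+(s-1)^2\big)+O(t^3).$$
Together with (18) and $f(W,H)\le f(W',H)+t^3$, this proves the first inequality of (11). The second follows by transposition. □

### 4.4 Proof of Theorem 1

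Given a graph of maximum degree five, choose any cut $x^0$ and construct the instance of Problem 2 from Section 4.3. This takes polynomial time.

From any solution, compute $u$ by (13) and put $z=u/|u|_1$. By Lemmas 8 and 5, $q(z)\le\theta$ and (8) holds. Lemma 4 then gives a terminal state, and hence a locally optimal cut, in polynomial time.

By (A), Problem 2 is PLS-hard. Lemma 2 reduces it to Problem 1 without changing $V$ or $r$, and Lemma 1 reduces Problem 1 to a problem in PLS. □

### 4.5 Proof of Theorem 3

Apply the construction to the graphs and initial cuts in (B), and consider a descent route for Problem 2. By Lemmas 8 and 5, the point $z=u/|u|_1$ is defined and continuous along the whole route, and $q(z)\le\theta$ throughout. At the beginning $z=z^0$, so $(0,x^0)$ is dominant. At the end a terminal state is dominant.

For each state, the set of times at which it is dominant is closed. By Lemma 4(a), these finitely many sets cover the parameter interval, and the sets of two distinct states intersect only if the states are adjacent. The states that are ever dominant therefore form a connected subgraph of the adjacency graph.

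Each state has at most one successor, and $\Psi$ strictly decreases along successors. The adjacency graph is thus a forest with one terminal state in each tree. Consequently, every state on the path from $(0,x^0)$ to its terminal state is dominant at some time. By (B), there are at least $2^{(L')^{c'}}$ such states.

On a single segment of the route, each $E_{i0}$ is a polynomial of degree at most two in the parameter. The segment splits into at most $2N+1$ pieces on which every $u_i$ is such a polynomial. On each piece, each of the $N$ functions $u_i-|u|_1/(2N^2)$ either vanishes identically or has at most two zeros. Hence the set of labels with $z_i\ge1/(2N^2)$ takes at most a constant times $N^2$ values on the segment.

For each such value, there is at most one dominant state per phase, and thus at most $N$ in total. A segment therefore accounts for at most a constant times $N^3$ states. Since $N$ and $L$ are polynomial in $L'$, the bound for Problem 2 follows for all large members of the family.

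For Problem 1, use the instance of Lemma 2. Prefixing the segment described in that lemma turns any descent route into one for Problem 2. □

## 5 Conclusion

We have determined the complexity of the guarantee provided by the modified multiplicative updates. With binary data and tolerances, finding an approximate stationary point no worse than a given initial point is PLS-complete, for both error measures and every fixed $r\ge2$. Without any complexity assumption, all alternating descent methods need exponentially many steps on some instances. On these instances the obstacle is the shape of the sublevel set, which no short polygonal path can traverse.

The results concern the worst case. They say nothing about data with small integer entries, inverse-polynomial relative tolerances, or random initial points. Whether high-accuracy stationary points remain hard to compute for small integer data, or after a random perturbation of $V$, is left for future work.
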